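# The Cost of Eliminating Timed Until in Dense and Super-Dense Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** MITL$_{0,\infty}$ is a real-time logic whose until operator carries a lower or an upper time bound. Over dense time, timed until can be replaced by untimed until and timed "eventually". Kindermann, Junttila and Niemelä observed that the standard replacement fails over super-dense time, where successive events may share a time stamp. We ask whether another replacement exists and what it costs. We give one, and prove that every such replacement within the logic makes some formulas exponentially longer. The hard formulas use two propositions and the constants 0 and 1, and over dense time they have replacements of linear length. For upper time bounds we obtain exact results, already over dense time, on formulas with $n$ untils and constants up to $2^{n-1}$. Removing their timed untils requires $2^n$ copies of one proposition, and so does replacing non-strict untils by strict ones. The lower bounds concern syntax trees. With shared subformulas the cost is linear.

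## I. Introduction

Verification methods for real-time logics usually begin by reducing a specification to a few basic operators. A convenient choice separates order from timing: until is used without time bounds, and all timing is expressed by the unary operators "eventually" and "always". We call such formulas *unary-timed*. Over dense time, every MITL$_{0,\infty}$ formula has a unary-timed equivalent, and the classical translations to timed automata rely on rewriting of this kind [1], [2].

A timed automaton, however, can take several steps without time passing. Kindermann, Junttila and Niemelä [3] extended MITL$_{0,\infty}$ to the resulting super-dense traces and showed that the classical rule for $\mathbf U^s_{\ge c}$ fails on them. They therefore encoded this operator directly. In this paper we ask what the failure means. Does super-dense time make timed until indispensable, or at least harder to remove?

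We show that timed until can still be removed (Theorem 1), but that super-dense time can make its removal exponentially more expensive. There are formulas of length $O(n)$ whose shortest unary-timed equivalents have length $O(n)$ over dense traces and $2^{\Omega(n)}$ over super-dense traces (Theorem 2). Here, as in [3], formulas have future operators only, timed operators are strict, and constants are natural numbers.

We then consider two other rules used in [3], which remove upper-bounded until and express non-strict until by strict until. Each copies a subformula. On a family with exponentially large constants, both produce exactly the optimal number of copies, even if the result may use arbitrary real or punctual intervals (Theorem 7).

Earlier work on these operators concerns expressiveness. Furia and Rossi [4] proved that strict and non-strict until are equally expressive over non-Zeno dense time. Tonetta [5] and Cimatti et al. [6] encode metric operators, also for super-dense time, in a richer logic with past operators and time-valued terms. Roohi and Viswanathan [7] remark that the rewriting in [1] can lengthen formulas exponentially. To our knowledge, no lower bound was known for any of these translations.

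Succinctness gaps between other metric logics appear in [8] and [9]. The gap in [8] comes from a difference in the complexity of satisfiability, which is not available here, since our translations are linear when subformulas are shared. Our bounds are closer in kind to those for branching-time and modal formulas [10], [11]. The fact that unary timed operators depend only on first and last occurrences of their argument is central to [8], and we use it too. Section V counts how many different inputs one part of a formula can account for, as [12] does for the calculus of relations.

## II. The Logic and Its Unary-Timed Fragment

### A. Syntax and Semantics

We follow [3]. A *super-dense trace* is an infinite sequence of singletons and open intervals, each labelled with a set of propositions. The intervals start with $[0,0]$ and cover $\mathbb R_{\ge0}$ from left to right. They are disjoint, except that a singleton may be repeated finitely often. A trace without repetitions is *dense*. A *point* consists of a position in the sequence and a time in the interval at that position. Points are ordered lexicographically by $\prec$, and $t(x)$ is the time of $x$.

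Formulas are built from $\mathbf{true}$ and propositions using $\neg,\wedge,\vee$ and $\mathbf U^s_{\bowtie c}$, where $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,\ge,>\}$. The formula $\phi\,\mathbf U^s_{\bowtie c}\,\psi$ holds at $x$ if there is a *witness* $z\succ x$ such that $t(z)-t(x)\bowtie c$, $\psi$ holds at $z$, and $\phi$ holds at all $y$ with $x\prec y\prec z$. The *non-strict* operator $\mathbf U_{\bowtie c}$ allows $z=x$ and requires $\phi$ at all $y$ with $x\preceq y\prec z$.

An until with bound $\ge0$ is *untimed*, and its bound is omitted. We write $\mathbf F^s_{\bowtie c}\psi$ for $\mathbf{true}\,\mathbf U^s_{\bowtie c}\,\psi$, $\mathbf F_{\bowtie c}$ for its non-strict version, and $\mathbf G^s_{\bowtie c}$ for $\neg\mathbf F^s_{\bowtie c}\neg$. Release is the dual of until and needs no separate treatment. The symbol $\triangleleft$ stands for $<$ or $\le$, and $\triangleright$ for $>$ or $\ge$.

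Two formulas are *equivalent* if they agree at the first point of every super-dense trace. They then agree at all points, as suffixes of traces are traces. Equivalence over dense traces is defined in the same way.

### B. Unary-Timed Formulas

A formula is *unary-timed* if each of its untils is untimed (strict or non-strict) or has the form $\mathbf F^s_{\bowtie c}$. The *length* $|\phi|$ is the number of nodes in the syntax tree of $\phi$. We identify a node with the subformula occurrence rooted at it.

## III. Eliminating Timed Until in Super-Dense Time

Let $\mathit{step}:=(\neg\mathbf{true})\,\mathbf U^s\,\mathbf{true}$. It holds exactly at the points that are followed by another point with the same time.

**Theorem 1.** *The following equivalences hold over super-dense traces, the last one for $c>0$:*

$$\phi\,\mathbf U^s_{\triangleleft c}\,\psi\equiv(\phi\,\mathbf U^s\psi)\wedge\mathbf F^s_{\triangleleft c}\psi,\tag{1}$$

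$$\phi\,\mathbf U^s_{>c}\,\psi\equiv(\phi\,\mathbf U^s\psi)\wedge\mathbf G^s_{\le c}\big(\phi\wedge(\phi\,\mathbf U^s\psi)\big),\tag{2}$$

$$\phi\,\mathbf U^s_{\ge c}\,\psi\equiv\mathbf G^s_{<c}\phi\wedge\Big(\mathbf G^s_{\le c}(\phi\,\mathbf U\,\psi)\vee\mathbf G^s_{<c}\big(\phi\,\mathbf U^s(\psi\wedge\mathit{step})\big)\Big).\tag{3}$$

*Hence every formula of length $n$ has a unary-timed equivalent with $O(n)$ distinct subformulas and length $2^{O(n)}$.*

Equivalence (1) is Lemma 3 of [3], and (2) is the familiar dense-time rule. The addition needed for super-dense time is the last disjunct of (3). Theorem 1 and all lemmas are proven in the appendix.

**Example 1.** In the counterexample of [3], $p$ holds on $[0,2)$, and three points labelled $\{p\},\{q\},\emptyset$ follow at time 2. Initially $p\,\mathbf U^s_{\ge2}\,q$ holds, but $\mathbf G^s_{\le2}(p\,\mathbf U\,q)$ fails. The $q$-point satisfies $\mathit{step}$, so the last disjunct of (3) applies.

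## IV. The Cost of Lower Time Bounds

Define

$$\Phi_0:=q,\qquad\Phi_{k+1}:=\mathbf F^s_{>0}\,\mathbf G^s_{<1}\big(r\vee(\Phi_k\,\mathbf U^s_{\ge1}\,r)\big).$$

**Theorem 2.** *Let $n\ge1$.*

*(a) Over dense traces, $\Phi_n$ is equivalent to a unary-timed formula of length $O(n)$.*

*(b) Every unary-timed formula equivalent to $\Phi_n$ over super-dense traces contains at least $(21/20)^{n/2}$ occurrences of $q$.*

The idea behind (b) is that $\mathbf U^s_{\ge1}$ can inspect the *first* point at distance 1. A unary timed operator only learns whether its argument holds at *some* point at that distance. We hide a bit in such a first point and let it determine the time at which the next bit is hidden. In each round, a unary-timed formula must give up part of its timing information to read the bit.

### A. Dense Traces

Let $\chi$ be a unary-timed equivalent of $q\,\mathbf U^s_{\ge1}\,r$, and put

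$$\xi_1:=\mathbf G^s_{<1}(r\vee\chi),\qquad\xi_{k+1}:=\mathbf G^s_{<1}\Big(r\vee\mathbf F^s_{\ge1}\big(r\wedge(\mathbf{true}\,\mathbf U\,\xi_k)\big)\Big).$$

Clearly $\Phi_1\equiv\mathbf F^s_{>0}\xi_1$. Suppose that $\Phi_k\equiv\mathbf F^s_{>0}\xi_k$ over dense traces. In such a trace, let $u\in[-\infty,\infty]$ be the supremum of the times satisfying $\xi_k$. Then $\Phi_k$ holds exactly before $u$. So $\Phi_k\,\mathbf U^s_{\ge1}\,r$ holds at $t$ iff $r$ holds at some time $z$ with $t+1\le z\le u$.

A formula starting with $\mathbf G^s_{<1}$ holds on a closed set of times. Thus $z\le u$ iff $\mathbf{true}\,\mathbf U\,\xi_k$ holds at $z$. This gives $\Phi_{k+1}\equiv\mathbf F^s_{>0}\xi_{k+1}$ and proves (a).

### B. Bursts and Zones

For (b), fix a unary-timed $\Theta\equiv\Phi_n$. Replace $\mathbf F^s_{<0}\psi$ by $\neg\mathbf{true}$, and for $c\ge2$ apply

$$\mathbf F^s_{\triangleleft c}\psi\equiv(\mathbf F_{\le1})^{c-1}\mathbf F^s_{\triangleleft1}\psi,\qquad\mathbf F^s_{\triangleright c}\psi\equiv(\mathbf F^s_{\ge1})^{c-1}\mathbf F^s_{\triangleright1}\psi.\tag{4}$$

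In the first equivalence, a witness at distance $d\ge1$ is reached through a point at distance $\min(c-1,d-\frac12)$. These replacements add no occurrences of $q$.

We treat each timed $\mathbf F$ as a unary node. The nodes $\mathbf F^s_{<1},\mathbf F^s_{\le1},\mathbf F_{\le1}$ are *near*, and $\mathbf F^s_{\ge1},\mathbf F^s_{>1}$ are *far*. All other nodes are leaves, Boolean nodes, untimed untils, $\mathbf F^s_{\le0}$ or $\mathbf F^s_{>0}$. A *vector* assigns a truth value to every node. Let $K$ exceed the number of vectors.

In our traces, $q$ holds exactly at the times before $u_0:=2n+1$, and $r$ holds everywhere outside *bursts*. A burst consists of all the points at one time, and is of one of three kinds:

- $\gamma$ is a single point satisfying $\neg r$.
- $\beta_1$ has $2K$ points, labelled $r,\neg r,\dots,r,\neg r$.
- $\beta_0$ is $\beta_1$ without its first point.

We start with a burst $\gamma$, called a *tick*, at every time in $\mathbb N+\{\frac13,\frac23\}$, and later add finitely many bursts. By induction on the formula, nodes can change value only at times $e-j$, where $j\in\mathbb N$ and $e$ is $u_0$ or the time of a burst. A *gap* is an open interval without bursts on which every node is constant.

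Certain nodes *fire* at certain times:

- A near node fires at $t$ if $t+1$ is the infimum of the times after $t$ at which its argument holds.
- A far node fires at $t$ if $t+1$ is the supremum of the times at which its argument holds.
- A leaf $q$ fires at $u_0$.

Whether a node fires at $t$ depends only on the trace after time $t$.

Consider a burst at time $t$ with a gap on either side, and a node that does not fire at $t$. Its values on the burst and the earlier gap are determined by its own value on the later gap and by its children's values on all three parts. Indeed, far nodes and leaves $q$ keep their value. A near node behaves like an untimed $\mathbf F$: either its argument holds at some time in $(t,t+1)$, and the node is true on all three parts, or the argument is false on some interval $(t,t+1+\varepsilon)$, and only witnesses in the burst or the earlier gap matter. The remaining nodes do not measure durations.

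We call these dependencies the *local rules*. They are independent of $t$ and monotone in the node's own value. Except for negation, they are also monotone in the children's values.

For a burst $\beta$, let $f_\beta(s)$ be the vector on the earlier gap that the local rules compute from a vector $s$ on the later gap. Extend this to words of bursts by $f_{\omega\omega'}=f_\omega\circ f_{\omega'}$. The next lemma is an instance of a standard property of finite aperiodic semigroups [13].

**Lemma 3.** *There is a nonempty word $w$ of bursts such that $f_{w\beta}(s)=s$ for every burst $\beta$ and every $s$ in the image of $f_w$.*

Put $Y:=w\gamma\,w\beta_0\,w\beta_1$. A *zone* with *central burst* $\beta$ and *centre* $u$ is an occurrence of the word

$$Y\;w\beta\;Y\,Y\,w$$

in which the displayed $\beta$ has time $u$. We insert zones backwards in time. The first centre is $u_0$, and each further centre lies one time unit before some burst of the previous zone.

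Each zone is placed in an open interval around its centre. This interval is so short that none of its times, other than the centre, is congruent modulo 1 to $u_0$ or to the time of an existing burst. The burst times are chosen independently of the kind of the central burst. Zones avoid the ticks, so successive zones lie within $\frac13$ of successive decreasing integers.

By this placement, the intervals around the bursts of a zone are gaps, and within the zone nodes fire only at the centre. Inserting further zones does not affect existing ones.

Call each displayed factor $w\gamma$, $w\beta_0$, $w\beta_1$ or $w\beta$ a *block*, including its inner gaps and the gaps at both ends. By Lemma 3, all block ends after the centre carry one common vector, and all block ends before the centre carry one common vector.

### C. Routes

Consider three blocks spelling $w\beta$: the one in the first $Y$, the central one, and the one in the second $Y$. Let $L(\alpha)$, $M(\alpha)$ and $R(\alpha)$ be the sequences of values of a node $\alpha$ on them, ordered pointwise. We say that $\alpha$ *rises* in the zone if $L(\alpha)\ge M(\alpha)\ge R(\alpha)$ fails, and *falls* if $L(\alpha)\le M(\alpha)\le R(\alpha)$ fails. If it does neither, the three sequences are equal.

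Let $\kappa$ be a near node, a far node or a leaf $q$. Walk from $\kappa$ towards the root, carrying a direction. The initial direction is "rise" if $\kappa$ is near and "fall" otherwise, and it is reversed on entering a negation. Stop before entering a far node, and before entering a near node with direction "rise". The visited nodes form the *route* of $\kappa$.

If the walk stops before a near node with direction "rise", or before a far node with direction "fall", that node is $\operatorname{next}(\kappa)$. Otherwise $\operatorname{next}(\kappa)$ is undefined.

**Lemma 4.** *The following hold in every zone.*

*(i) A node that rises (falls) lies, with that direction, on the route of a node firing at the centre. All earlier nodes of that route rise or fall.*

*(ii) Let $t$ be the centre or, if the central burst is $\gamma$, the time of the following burst. Every node firing at $t-1$ equals $\operatorname{next}(\kappa)$ for some $\kappa$ that fires at the centre and whose route consists of nodes that rise or fall.*

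### D. Constructing the Trace

The trace is built in rounds $k=0,\dots,n-1$. In round $k$, write $u=u_k$. For $b\in\{0,1\}$, the candidate trace $\sigma_b$ receives two zones:

- The *first zone* has centre $u$ and central burst $\beta_b$.
- The *second zone* has centre $v_0:=u-1$ and central burst $\gamma$.

Their burst times do not depend on $b$. Let $v_1$ be the time of the burst following $v_0$. We shall choose one value of $b$ and set $u_{k+1}:=v_b-1$.

We regard the next zone, with centre $v_b-1$, as already placed in $\sigma_b$. Its central burst is irrelevant in this round and is chosen in the next. After the last round it is arbitrary.

**Lemma 5.** *For any choice of the bits and every $k\le n$, the formula $\Phi_k$ holds exactly at the times before $u_k$.*

Let $N$ be the set of nodes firing at $u$, which does not depend on $b$. Let $N'_b$ and $N''_b$ be the sets firing in $\sigma_b$ at $v_0$ and at $v_b-1$, respectively. Put $N':=N'_0\cup N'_1$. By Lemma 4(ii),

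$$N'\subseteq\operatorname{next}(N),\qquad N''_b\subseteq\operatorname{next}(N'_b).\tag{5}$$

Let $T$ be the set of nodes whose subtree meets $N$. A *fork* is a node with two children in $T$. For a set $X$ of nodes, let $\mu(X)$ count its *lowest* members, those with no other member below them. There are at most $\mu(N)$ forks.

Call $\alpha\in N''_0\cup N''_1$ *solitary* if no $\kappa\in N'$ with $\operatorname{next}(\kappa)=\alpha$ has a fork on its route. A node and a direction determine the rest of a route. Hence at most $2\mu(N)$ members of $N''_0\cup N''_1$ are not solitary.

The central lemma says that a solitary node can fire for both values of the bit only at the expense of another node.

**Lemma 6.** *If $\alpha\in N''_0\cap N''_1$ is solitary, then the route of some $\kappa$ with $\operatorname{next}(\kappa)=\alpha$ enters a near node in the symmetric difference $N'_0\mathbin\triangle N'_1$.*

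We now prove Theorem 2(b). Let $h$ be the number of solitary nodes and $d:=|N'_0\mathbin\triangle N'_1|$. Routes enter near nodes only with direction "fall", so the near node in Lemma 6 determines $\alpha$. Thus at most $d$ solitary nodes lie in $N''_0\cap N''_1$, and $|N''_0\mathbin\triangle N''_1|\ge h-d$. With (5), we obtain

$$|N''_0|+|N''_1|\le|N'_0|+|N'_1|\le2|N|-d,$$

$$|N''_0|+|N''_1|=2|N''_0\cup N''_1|-|N''_0\mathbin\triangle N''_1|\le2|N|-h+d.$$

Adding these inequalities shows that we can choose $b$ so that $N'':=N''_b$ satisfies

$$|N''|\le|N|-h/4.$$

The lowest members of $N''$ have disjoint subtrees. Each such subtree contains a lowest member of $N$, and contains two if its root is not solitary. Therefore

$$\mu(N'')\le\mu(N),\qquad2\mu(N'')-h\le\mu(N).$$

If $h\le\mu(N)/2$, then $\mu(N'')\le\frac34\mu(N)$. Otherwise $|N''|\le h+2\mu(N)\le5h$, and so $|N|\ge|N''|+h/4\ge\frac{21}{20}|N''|$. In both cases,

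$$|N''|\,\mu(N'')\le\tfrac{20}{21}\,|N|\,\mu(N).$$

The set $N''$ is the set $N$ of the next round. Initially $N$ consists of the $\ell$ leaves $q$, because no node changes value at $u_0+1$. The product therefore starts at $\ell^2$. By Lemma 5, the root of $\Theta$ falls in the zone with centre $u_n$, so some node fires there by Lemma 4(i). Hence $(20/21)^n\ell^2\ge1$. ∎

## V. The Cost of Upper Time Bounds

In this section, an *MTL formula* may use strict and non-strict untils with any nonempty interval $I\subseteq\mathbb R_{\ge0}$ as time constraint. An until is a *deadline* if $\inf I=0<\sup I<\infty$ and its left argument is not the constant $\mathbf{true}$. Define

$$\Psi_0:=q,\qquad\Psi_{i+1}:=p_i\,\mathbf U^s_{\le2^i}\,\Psi_i,$$

and let $\Psi'_n$ be the same formula as $\Psi_n$ with non-strict untils.

For an occurrence $o$ of $q$ in a formula, let $d(o)$ be the number of deadlines that have $o$ in their right argument. Let $d'(o)$ be the number of non-strict ones among them.

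**Theorem 7.** *Let $\Theta$ be an MTL formula, and let $o$ range over its occurrences of $q$.*

*(a) If $\Theta\equiv\Psi_n$ over dense traces, then $\sum_o2^{d(o)}\ge2^n$.*

*(b) If $\Theta\equiv\Psi'_n$ over dense traces, then $\sum_o2^{d'(o)}\ge2^n$.*

In particular, a unary-timed equivalent of $\Psi_n$ needs $2^n$ occurrences of $q$. So does an equivalent of $\Psi'_n$ with only strict untils. The bounds also hold over super-dense traces, which include the dense ones.

Both inequalities are exact. Equality in (a) results from applying (1) to any subset of the untils. Equality in (b) results in the same way from the rule $\phi\,\mathbf U_{\le c}\,\psi\equiv\psi\vee(\phi\wedge(\phi\,\mathbf U^s_{\le c}\,\psi))$.

For the proof, fix $\varepsilon>0$. On a dense trace, a formula *goes up* at $t$ if it is false at $t$ and true at $t+\varepsilon$. It *goes down* at $t$ if it is true at $t$ and false at $t+\varepsilon$. "Close to" means at distance at most $\varepsilon$.

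**Lemma 8.** *Let $\alpha$ be a strict or non-strict until with left argument $\phi$, right argument $\psi$ and interval $I$. Put $a=\inf I$ and $b=\sup I$, and assume $a=0$ or $a>\varepsilon$.*

*If $\alpha$ goes down at $t$, then $\phi$ or $\psi$ goes down close to $t+a$. If $\alpha$ goes up at $t$, then one of the following holds:*

1. *$\phi$ goes up close to $t$.*
2. *$b<\infty$ and $\psi$ goes up close to $t+b$.*
3. *$a=0$, $\phi$ is not $\mathbf{true}$, and $\psi$ goes up close to $t$. If $\alpha$ is strict, then moreover $\phi$ takes the values true, false, true, false at four increasing times in $(t,t+2\varepsilon]$.*

For each integer $0\le m<2^n$, consider the following dense trace. The proposition $q$ holds exactly from time $2^n$ on. If bit $i$ of $m$ is 1, then $p_i$ always holds. Otherwise, $p_i$ fails exactly at the multiples of $\varepsilon$ in case (a), and fails everywhere in case (b). No $p_i$ ever goes up or down. The proposition $q$ never goes down, and goes up only close to $2^n$.

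By induction on $n$, the formula $\Psi_n$ in case (a), or $\Psi'_n$ in case (b), is true from $2^n-m$ on and false before $2^n-m-n\varepsilon$. For small $\varepsilon$, therefore, $\Theta$ goes up within $(n+1)\varepsilon$ of $2^n-m$.

Follow this change down the syntax tree. A Boolean node passes it to a child at the same time, with the direction reversed by a negation. An until passes it on by Lemma 8, with *offset* $0$, $a$ or $b$ and error at most $\varepsilon$. The descent ends at an occurrence $o$ of $q$, and the sum of its offsets is within $(|\Theta|+n+2)\varepsilon$ of $m$. The possible sums of offsets along downward paths form a finite set $D$ independent of $\varepsilon$. For sufficiently small $\varepsilon$, the sum thus equals $m$.

The path to $o$ determines the direction at each of its nodes. It also determines each offset, except where cases 2 and 3 are both available with different offsets. This happens only at deadlines having $o$ in their right argument. So $o$ accounts for at most $2^{d(o)}$ values of $m$, which proves (a).

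In case (b), the traces do not depend on $\varepsilon$. The same descent shows that any subformula goes up or down only within $(|\Theta|+1)\varepsilon$ of the finite set $Z:=2^n-D$. Two times in an interval disjoint from $Z$ can be joined by arbitrarily small equal steps, so every subformula is constant on such an interval.

Now take $2\varepsilon$ smaller than all distances between distinct points of $Z$. Then $(t,t+2\varepsilon]$ splits into at most three intervals on which $\phi$ is constant, and case 3 cannot occur at a strict until. Hence $o$ accounts for at most $2^{d'(o)}$ values of $m$, which proves (b). ∎

## VI. Conclusions

Timed until is redundant in super-dense MITL$_{0,\infty}$, and the worst-case length of a unary-timed equivalent is $2^{\Theta(n)}$. The difference between the two time models found in [3] is thus one of succinctness, and it can be exponential. Encodings that share subformulas can use (3) at linear cost.

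We have not determined whether Theorem 2(b) survives the addition of past operators, punctual intervals or fractional constants to the unary-timed fragment. The formulas of Theorem 7 take $\Theta(n^2)$ bits to write, so its bounds are $2^{\Omega(\sqrt B)}$ in the bit length $B$. Whether removing deadlines has superpolynomial cost for bounded constants remains open.

## References

[1] R. Alur, T. Feder, and T. A. Henzinger, "The benefits of relaxing punctuality," *J. ACM* 43(1), 1996.

[2] O. Maler, D. Nickovic, and A. Pnueli, "From MITL to timed automata," *FORMATS*, 2006.

[3] R. Kindermann, T. Junttila, and I. Niemelä, "Bounded model checking of an MITL fragment for timed automata," arXiv:1304.7209, 2013.

[4] C. A. Furia and M. Rossi, "On the expressiveness of MTL variants over dense time," *FORMATS*, 2007.

[5] S. Tonetta, "Linear-time temporal logic with event freezing functions," arXiv:1709.02103, 2017.

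[6] A. Cimatti, A. Griggio, E. Magnago, M. Roveri, and S. Tonetta, "SMT-based satisfiability of first-order LTL with event freezing functions and metric operators," *Information and Computation*, 2020.

[7] N. Roohi and M. Viswanathan, "Revisiting MITL to fix decision procedures," arXiv:1910.04216, 2019.

[8] P. K. Pandya and S. S. Shah, "The unary fragments of metric interval temporal logic: Bounded versus lower bound constraints," arXiv:1305.3204, 2013.

[9] E. Alsmann and M. Lange, "Metric linear-time temporal logic with strict first-time semantics," *TIME*, 2025.

[10] M. Adler and N. Immerman, "An $n!$ lower bound on formula size," *ACM Trans. Comput. Log.* 4(3), 2003.

[11] C. Berkholz, D. Kuske, and C. Schwarz, "Modal logic is more succinct iff bi-implication is available in some form," *STACS*, 2024.

[12] Y. Uezato and Y. Nakamura, "An exponential succinctness gap between three-variable logic and the calculus of relations," arXiv:2609.26778, 2026.

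[13] J.-É. Pin, *Varieties of Formal Languages*, Plenum, 1986.

## Appendix

### A. Proof of Theorem 1

We evaluate at a point $x$ with time $t$.

*Equivalence (2).* A witness for the left side comes after every point with time at most $t+c$, which gives the right side. Conversely, let $y$ be the last point with time $t+c$. The right side gives $\phi$ on $(x,y]$ and $\phi\,\mathbf U^s\psi$ at $y$. A witness for the latter has time greater than $t+c$ and serves for $x$.

*Equivalence (3).* Let $z$ witness the left side. Then $\mathbf G^s_{<c}\phi$ holds. If no point with time at most $t+c$ follows $z$, then $z$ witnesses $\phi\,\mathbf U\,\psi$ at all the points required by the first disjunct. Otherwise $z$ has time $t+c$ and satisfies $\mathit{step}$, so the second disjunct holds.

Conversely, assume $\mathbf G^s_{<c}\phi$. If the first disjunct holds, take a witness for $\phi\,\mathbf U\,\psi$ at the first point with time $t+c$. It serves for $x$.

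Suppose that the second disjunct holds. Only finitely many points before time $t+c$ satisfy $\mathit{step}$. Choose $y$ after all of them, with $t<t(y)<t+c$. A witness for $\phi\,\mathbf U^s(\psi\wedge\mathit{step})$ at $y$ has time at least $t+c$, and again serves for $x$.

Each rule adds a bounded number of distinct subformulas and uses each argument at most three times. This gives the size bounds. ∎

### B. Proof of Lemma 3

For any nonempty word $\omega$, the coordinate of $f_\omega(s)$ at a node depends only on the coordinates of $s$ in that node's subtree. It is monotone in the node's own coordinate. By induction on the tree, every orbit of $f_\omega$ is eventually constant: once the lower coordinates are constant, the node's coordinate is updated by a fixed monotone map on $\{0,1\}$.

Choose a nonempty $w$ for which the image $S$ of $f_w$ is as small as possible. The set $f_{w\beta}(S)$ is contained in $S$ and is the image of $f_{w\beta w}$. By minimality it equals $S$. Thus $f_{w\beta}$ permutes $S$. Its orbits are eventually constant, so it is the identity on $S$. ∎

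### C. Proof of Lemma 4

(i) The claim follows by induction from these observations.

- The leaves $r$ and $\mathbf{true}$ neither rise nor fall. Negation exchanges rising and falling.
- A far node or a leaf $q$ is constant on the zone unless it fires at the centre. If it fires, it is true before the centre and false after it, so it does not rise.
- Let $\alpha$ be any other node that does not fire, and suppose that no child rises. The blocks $M$ and $R$ end with the same vector, so monotonicity of the local rules gives $M(\alpha)\ge R(\alpha)$. Comparing their first gaps shows that the value of $\alpha$ at the end of $L$ is at least its value at the end of $M$. Hence $L(\alpha)\ge M(\alpha)$, and $\alpha$ does not rise. The same argument applies to falling.
- A near node that does not fire behaves like an untimed $\mathbf F$ throughout the zone. Its value never increases with time, so it does not rise.
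- Let $\alpha$ be a near node that fires, with argument $\psi$. Then $R(\alpha)$ is all true and $R(\psi)$ is all false. If $\psi$ does not fall, then $M(\psi)$ and $L(\psi)$ are all false too. So $\alpha$ is false on the first gap of $M$, and hence throughout $L$. Thus $\alpha$ does not fall.

(ii) Let $\alpha$ fire at $t-1$. Since $t-1<u_0$, it is near or far. Let $\psi$ be its argument. The burst at $t$ and its adjacent gaps lie in $M$ or $R$, because $Y$ starts with $w\gamma$.

If $\alpha$ is near, then $\psi$ is false on $(t-1,t)$, hence on $L$. It is true somewhere in the burst at $t$ or on the following gap. So $\psi$ rises.

If $\alpha$ is far, then $\psi$ is false after $t$. The values on $R$ recur in the last copy of $Y$, so $R(\psi)$ is all false. But $\psi$ is true somewhere in the burst at $t$ or on the preceding gap. So $\psi$ falls.

In either case, apply (i) to $\psi$. ∎

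### D. Proof of Lemma 5

The case $k=0$ holds by definition. Assume the claim for $k$, and let $b$ be the bit of round $k$.

A witness for $\Phi_k\,\mathbf U^s_{\ge1}\,r$ cannot come after the first point with time $u_k$. Also, $r$ holds on the gap before $u_k$. This until is therefore true before $v_0$ and false after $v_0$. At $v_0$ it is true iff the first point of $\beta_b$ satisfies $r$, that is, iff $b=1$.

Every burst contains a $\neg r$-point. So $r\vee(\Phi_k\,\mathbf U^s_{\ge1}\,r)$ holds before $v_b$, and fails at some point with time $v_b$ and at every later tick. Applying $\mathbf G^s_{<1}$ gives a formula that holds exactly at the times $t\le v_b-1$. Applying $\mathbf F^s_{>0}$ then gives the times $t<v_b-1=u_{k+1}$. ∎

### E. Proof of Lemma 6

Let $\psi$ be the argument of $\alpha$. By Lemma 4(ii), for each $b$ there is a $\kappa_b\in N'_b$ with $\operatorname{next}(\kappa_b)=\alpha$ whose route nodes all rise or fall in the second zone of $\sigma_b$.

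Both routes lie in $T$, contain no fork, and end at $\psi$ with the same direction. So one is a final part of the other, with the same directions. A route never enters a far node, and enters a near node only with direction "fall", whereas a near node starts its own route with "rise". Hence $\kappa_0=\kappa_1=:\kappa$.

A *side node* is a node off this route whose parent is a route node other than $\kappa$. Side nodes are not in $T$, so their subtrees meet neither $N$ nor $N'$. Let $W$ consist of the single point at time $v_0$ and the block following it, which is the block $R$ of the second zone.

**Claim 1.** *In the second zone, each side node has the same values in $\sigma_0$ and $\sigma_1$, and satisfies $L=M=R$.*

By Lemma 4(i), every node $\eta$ in the subtree of a side node satisfies $L(\eta)=M(\eta)=R(\eta)$ in both zones of both traces.

Consider the first zone. Values after $u$ do not depend on $b$. Each $\eta$ has equal values at the two ends of the central block, so its values on the first $Y$ do not depend on $b$ either. Moreover, every value it takes in the central block also occurs in the copies of $Y$ on both sides.

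By induction on $\eta$, its values agree in the two traces from the start of the second zone to the start of the first. A node that is neither near nor far is determined there by its children and by its own value on the first gap of the first zone. For a near node, a witness in the central block can be replaced by one in the preceding $Y$. For a far node, it can be replaced by one in the following $Y$. Witnesses outside the central block serve in both traces. This proves Claim 1.

**Claim 2.** *A node in $N'_0\cap N'_1$ has the same values on $W$ in both traces.*

We first show that the same set of vectors occurs at time $u$ in both traces. The points of $\beta_0$ have the same futures, and hence the same vectors, as the corresponding points of $\beta_1$. Within a burst, the vector at any point but the last is determined by its propositions and by the vector at the next point. So the vectors at the $K$ $r$-points of $\beta_1$, read backwards, are successive iterates of one map. Since $K$ exceeds the number of vectors, the last iterate has occurred before. Thus the extra point of $\beta_1$ contributes no new vector.

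A node firing at $v_0$ is true on the rest of $W$ if it is near, and false there if it is far. If it is strict, its value at $v_0$ is determined by whether its argument holds at some point with time $u$. As just shown, this is independent of $b$.

A non-strict near node also reads its argument at $v_0$. By (4), that argument is equivalent to a formula $\mathbf F^s_{\triangleleft j}\chi$. If it held at the single point with time $v_0$, it would also hold just afterwards, contrary to the node's firing. So it is false there in both traces. This proves Claim 2.

Now $\psi$ differs between the two traces on $W$, because $\alpha$ fires at $v_0-1$ in $\sigma_0$ and at $v_1-1$ in $\sigma_1$. Let $\delta$ be the first node of the route that differs on $W$. By Claim 2, $\delta\ne\kappa$. By its choice and Claim 1, its children agree on $W$.

If $\delta\in N'$, then $\delta$ is near, since the route enters it. By Claim 2 it lies in $N'_0\mathbin\triangle N'_1$, and we are done.

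Otherwise $\delta$ obeys its local rule throughout the second zone in both traces. It must then differ on the last gap of $W$. Both ends of the block $R$ carry the same vector, so it differs on the first gap of $R$ too. In particular, $\delta$ is neither Boolean nor $\mathbf F^s_{\le0}$, which is false on all gaps. So it is an untimed until, a near node or $\mathbf F^s_{>0}$. We regard the last two as having left argument $\mathbf{true}$.

The value of such a node on the first gap of $R$ can depend on its value on the last gap only if its left argument is true and its right argument is false throughout $R$. There are two cases.

- *The route enters $\delta$ through its right argument.* By Claim 1, the left argument is true throughout $L$, $M$ and $R$. In the trace where $\delta$ is true at the end of $R$, the local rule makes $\delta$ true throughout all three blocks.
- *The route enters $\delta$ through its left argument.* By Claim 1, the right argument is false throughout $L$, $M$ and $R$. In the trace where $\delta$ is false at the end of $R$, the local rule makes $\delta$ false throughout all three blocks.

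In either case, $\delta$ neither rises nor falls in one of the traces. This contradicts the choice of the route. ∎
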